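# The Value of Exploration Is Bounded: Greedy Is Bayes-Optimal up to a Constant Under Smoothed Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear contextual bandits, a small random perturbation of the contexts lets the greedy algorithm learn without exploring. How much it loses against the best algorithm for the same instance has remained open. The strongest comparison we know of, due to Raghavan, Slivkins, Vaughan and Wu, covers a batched variant of greedy, loses a factor polylogarithmic in the horizon $T$, and gives Bayesian regret $\widetilde O(T^{1/3})$. We show that the loss is an **additive constant** independent of $T$. First, ordinary greedy ridge regression has regret $L_T+O(1)$ for an explicit benchmark $L_T=\Theta(\log T)$. Second, every algorithm has Bayesian regret at least $L_T-O(1)$, even if it knows the prior, the horizon and all future unperturbed contexts. Both statements hold for every oblivious adversary and for a broad class of priors, including Gaussians. The constant is polynomial in the dimension, the inverse perturbation size and the logarithm of the number of arms. We also show that Thompson sampling has regret $2L_T+O(1)$, asymptotically twice the optimum. The proofs build on an idea from online clustering of bandits: under smoothed contexts, one can control the design matrix of an algorithm that explores.

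## 1 Introduction

In a linear contextual bandit, a learner repeatedly sees $K$ feature vectors, selects one, and receives a noisy reward that is linear in the selected vector. Standard algorithms sometimes select an arm that looks inferior in order to learn the reward parameter. The greedy algorithm never does. It can fail on adversarial contexts, yet it is often competitive in experiments (Bietti et al., 2021).

Smoothed analysis (Spielman & Teng, 2004) offers an explanation. Kannan et al. (2018) proved that greedy has regret $\widetilde O(\sqrt T)$ when every feature vector receives a Gaussian perturbation. Such instances are also easier for other algorithms, so Raghavan et al. (2023) asked how greedy compares with the best algorithm *on the same instance*.

They took a Gaussian prior and i.i.d. unperturbed contexts, and updated greedy only between batches of a length $Y$ polylogarithmic in $T$. If some algorithm has Bayesian regret $R(\cdot)$, their batched Bayesian greedy has regret essentially at most $Y\cdot R(T/Y)$. Comparing with LinUCB gives $\widetilde O(T^{1/3})$. This leaves open whether the batches and the factor $Y$ are needed, and what the optimal regret is.

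> *Under smoothed contexts, how much reward can the best possible exploration strategy gain over not exploring at all?*

We prove that the gain stays bounded as the horizon grows. Our starting point is the work of Li et al. (2025) on clustering of bandits. To identify user clusters, they argue that smoothing makes the design matrix of UCB grow in every direction, so that the parameter is recovered as a by-product of minimizing regret. We develop this idea in two directions.

**The greedy side.** Linear growth holds for every rule that maximizes a convex function of the features. This gives enough control of the estimation error to compute the regret of greedy up to a summable remainder.

**The competitor's side.** The design matrix of *every* low-regret algorithm agrees, to leading order, with one matrix that depends only on the instance. Exploration can therefore buy only a lower-order amount of information.

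**Main contributions.**

- Unbatched greedy has regret $L_T+O(1)$, whether it uses ridge regression or the posterior mean (Theorem 1).
- Every algorithm has regret at least $L_T-O(1)$. An algorithm that spends $D$ on exploration recovers at most $O((1+D)^{1/16})$ of it (Theorem 2).
- Thompson sampling has regret $2L_T+O(1)$, and LinUCB has polylogarithmic regret (Theorem 3).
- The benchmark is $\Theta(\log T)$ on every instance. Its worst-case coefficient is of order $(d/\sigma)\,\mathbb E|\theta|^{-1}$, up to powers of $\log(K/\sigma)$ (Theorem 4 and Section 5).

**Table 1: Dependence on the horizon.** The bounds in the first row also allow adaptive adversaries, which ours do not.

| Work | Algorithm | Regret | Loss against the best algorithm |
|---|---|---|---|
| Kannan et al. (2018), Sivakumar et al. (2020) | Greedy | $\widetilde O(\sqrt T)$ | not addressed |
| Raghavan et al. (2023) | Batched greedy | $\widetilde O(T^{1/3})$ | factor $\mathrm{polylog}\,T$ |
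| Kim & Oh (2024), stochastic contexts | Greedy | $\mathrm{polylog}\,T$ | not addressed |
| **Theorems 1, 2 and 4** | Greedy | $L_T+O(1)=\Theta(\log T)$ | **additive $O(1)$** |
| **Theorem 3** | Thompson sampling | $2L_T+O(1)$ | factor $2+o(1)$ |

Section 2 reviews earlier work, and Section 3 gives the setting and the main ideas. Section 4 states the results, which Section 5 evaluates on explicit instances. All proofs are in the appendices.

## 2 Related Work

The closest work is Raghavan et al. (2023). Our setting extends their Gaussian priors and i.i.d. unperturbed contexts to more general priors and to arbitrary sequences fixed in advance.

The idea that covariates can make myopic play optimal is older. Woodroofe (1979) proved first-order optimality of the myopic rule in a discounted one-armed problem with a scalar parameter, and Sarkar (1991) extended this to exponential families. For two arms and i.i.d. covariates, Goldenshluger & Zeevi (2013) showed that $\log T$ is the minimax order under a margin condition. Bastani et al. (2021) showed that greedy attains this order under covariate diversity. Kim & Oh (2024) obtained polylogarithmic regret for a large family of context distributions. We use the margin argument that is standard in these papers. To our knowledge, none of them bounds the additive distance to the Bayes optimum.

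The bound of order $\sigma^2/\log K$ on the variance of a greedily selected arm appears in Sivakumar et al. (2020). Li et al. (2025, Appendix E) state its extension to UCB. Their argument holds the confidence bonus fixed while the perturbation varies, although the bonus depends on the perturbation. We therefore give a separate proof based on convexity (Lemma 1). Manikantan & Bhattacharjee (2026) study the spectrum of Gaussian design matrices under arbitrary causal policies in a high-dimensional limit. Derivative estimates of the kind used in Lemma 2 go back to Bentkus (1990).

## 3 Smoothed Context Setting

### 3.1 Problem Setting

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. Fix $d\ge2$, $K\ge2$ and $\sigma\in(0,1]$.

A parameter $\theta\in\mathbb R^d$ is drawn from a prior. In round $t$ the learner sees $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$ and selects an arm $a_t$. With $x_t=x_{t,a_t}$, it receives $r_t=\theta^\top x_t+\eta_t$, where $\eta_t\sim N(0,1)$. The Bayesian regret of an algorithm $\pi$ is
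$$R_T(\pi)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\mathbb E\Big[\max_a\theta^\top x_{t,a}-\theta^\top x_t\Big].$$

**Assumption 1 (Smoothed contexts).** We have $x_{t,a}=\mu_{t,a}+\sigma g_{t,a}$, with $|\mu_{t,a}|\le1$ and $g_{t,a}\sim N(0,I_d)$. The matrix $M_t$ with rows $\mu_{t,a}^\top$ has an arbitrary law, which may change with $t$. The variables $\theta$, $M_t$, $g_{t,a}$, $\eta_t$ and the learner's random bits are mutually independent.

Deterministic $M_t$ describe an oblivious adversary. Identically distributed $M_t$ give the contexts of Raghavan et al. (2023).

**Assumption 2 (Moments of the parameter).** For some $B\ge1$, $\|\theta\|_{16}\le B$ and $\||\theta|^{-1}\|_{3/2}\le B$.

**Assumption 3 (Smoothness of the prior).** The prior has a positive $C^1$ density $p$, and $\|\nabla\log p(\theta)\|_{16}\le B$.

**Remark 1.** Every nondegenerate Gaussian prior satisfies both assumptions, because $d\ge2$. Assumption 2 alone also allows any fixed $\theta\ne0$.

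Let $R_T^*$ be the infimum of $R_T(\pi)$ over all algorithms. They may depend on $T$, $\sigma$, the prior and the laws of all the $M_t$.

Put $\ell=1+\sqrt{2\log(K/\sigma^2)}$. From now on, $\lesssim$ and $O(1)$ hide a factor $(Bd\ell/\sigma)^c$ with $c$ an absolute constant. **This factor depends neither on $T$ nor on the laws of the $M_t$.** The letter $C$ denotes absolute constants.

### 3.2 Comparison Arguments in Previous Studies and Key Techniques

Raghavan et al. (2023) compare algorithms by simulation: one batch of diverse greedy data can reproduce one observation of a competitor. Each competitor round thus costs a whole batch, which is the origin of the factor $Y$. We instead compare both algorithms with a common benchmark.

For $u\in\mathbb R^d$, let $x_t(u)$ be the vector $x_{t,a}$ that maximizes $u^\top x_{t,a}$. Ties always go to the lowest index. Averaging over the contexts only, define
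$$\Phi_t(u)=\mathbb E\max_a u^\top x_{t,a},\qquad H_t(u)=\nabla^2\Phi_t(u)\quad(u\neq0),$$
$$\Sigma_t(u)=\mathbb E\,x_t(u)x_t(u)^\top,\qquad S_t(u)=I+\sum_{s<t}\Sigma_s(u).$$
The matrix $S_t(\theta)$ is the information collected by an oracle that always selects the best arm. The matrix $H_t(\theta)$ converts estimation error into regret. The benchmark is
$$L_T=\sum_{t=1}^T\gamma_t,\qquad \gamma_t=\tfrac12\,\mathbb E\operatorname{tr}\big(H_t(\theta)S_t(\theta)^{-1}\big).$$

Smoothing makes near-ties rare. An algorithm with low regret therefore agrees with the oracle in most rounds, and its design matrix is close to $S_t(\theta)$. Smoothing also makes $S_t(\theta)$ grow linearly in every direction, so the two inverses are close as well. Consequently, acting greedily on *that algorithm's* data costs $\gamma_t$, up to a summable error. For greedy, this is its regret. For any other algorithm it is a lower bound, because the posterior mean gives the best decision in the current round.

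### 3.3 Algorithms

Let $\mathcal F_t$ be the history before round $t$, including the random bits used so far. Define
$$V_t=I+\sum_{s<t}x_sx_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}r_sx_s,\qquad m_t=\mathbb E[\theta\mid\mathcal F_t].$$
An *index policy* chooses a convex function $f_t:\mathbb R^d\to\mathbb R$ before seeing the contexts of round $t$. It then selects the arm that maximizes $f_t(x_{t,a})$. We consider four such policies.

- **RidgeGreedy** uses $f_t(x)=\hat\theta_t^\top x$. It needs no knowledge of the prior, $\sigma$ or $T$.
- **BayesGreedy** uses $f_t(x)=m_t^\top x$.
- **Thompson sampling (TS)** uses $f_t(x)=\tilde\theta_t^\top x$, with $\tilde\theta_t$ drawn from the posterior.
- **LinUCB** uses $f_t(x)=\hat\theta_t^\top x+\beta_t\sqrt{x^\top V_t^{-1}x}$, with $0\le\beta_t\le\beta$ for a deterministic $\beta$.

For an arbitrary algorithm, we measure the amount spent on exploration by
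$$D_T(\pi)=\sum_{t=1}^T\mathbb E\Big[\max_a m_t^\top x_{t,a}-m_t^\top x_t\Big]\ \ge0 .$$

## 4 Theoretical Analysis

All statements hold for every $T\ge1$.

**Theorem 1 (Regret of greedy).** *Under Assumptions 1 and 2,*
$$|R_T(\mathrm{RidgeGreedy})-L_T|\lesssim1 .$$
*Under Assumptions 1–3, the same holds for BayesGreedy.*

**Theorem 2 (Regret of every algorithm).** *Under Assumptions 1–3, there is $\kappa\lesssim1$ such that every algorithm $\pi$ satisfies*
$$R_T(\pi)\ \ge\ L_T+D_T(\pi)-\kappa\,(1+D_T(\pi))^{1/16}.$$
*Consequently $|R_T^*-L_T|\lesssim1$, and both greedy algorithms satisfy*
$$R_T(\mathrm{greedy})\le R_T^*+O(1).$$

**Remark 2.** This answers the question of Section 1. A single algorithm, RidgeGreedy, is within a constant of the Bayes optimum for all admissible priors and all horizons. Moreover, any algorithm that does at least as well as greedy has $D_T\lesssim1$. Taking a point-mass prior in Theorem 1 also gives the frequentist regret of RidgeGreedy at every $\theta\neq0$, up to a constant.

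**Theorem 3 (Regret of TS and LinUCB).** *Under Assumptions 1–3,*
$$|R_T(\mathrm{TS})-2L_T|\lesssim1 .$$
*Under Assumptions 1 and 2, $R_T(\mathrm{LinUCB})\lesssim(1+\beta)^2\log^2(2T)$.*

**Remark 3.** TS pays $L_T$ for its estimation error and another $L_T$ for sampling around its estimate. With the usual radius $\beta$ of order $\sqrt{d\log T}$ (Abbasi-Yadkori et al., 2011), the LinUCB bound is of order $\log^3T$. This improves on the $\widetilde O(T^{1/3})$ bound of Raghavan et al. (2023).

**Theorem 4 (Size of the benchmark).** *Under Assumptions 1 and 2, there is $c_0=c_0(d,K,\sigma,B)>0$ such that*
$$c_0\log T\ \le\ L_T\ \le\ C\ell^5\,\frac d\sigma\,\mathbb E|\theta|^{-1}\,\log T+O(1).$$
*If the $M_t$ are identically distributed, then*
$$L_T=c^*\log T+O(1),\qquad c^*=\tfrac12\,\mathbb E\operatorname{tr}\big(H_1(\theta)\Sigma_1(\theta)^{-1}\big).$$

**Remark 4.** Since $L_T\to\infty$, the ratio to the optimal regret tends to $1$ for greedy and to $2$ for TS on every instance satisfying Assumptions 1–3.

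## 5 Performance on Explicit Instances

### 5.1 Gaussian Arms

Let all $\mu_{t,a}=0$, and let $\zeta_K$ be the expected maximum of $K$ independent standard normal variables. Then $\Phi_t(u)=\sigma\zeta_K|u|$. Hence $H_t(\theta)$ is $\sigma\zeta_K/|\theta|$ times the projection onto $\theta^\perp$, and $\Sigma_t(\theta)$ acts as $\sigma^2I$ on $\theta^\perp$. Under Assumptions 2 and 3,
$$R_T^*=\frac{(d-1)\,\zeta_K}{2\sigma}\;\mathbb E|\theta|^{-1}\,\log T+O(1).$$
The upper bound in Theorem 4 is therefore tight up to the power of $\ell$.

### 5.2 An Instance Where Exploration Helps

The additive constant must grow polynomially as the perturbation vanishes. The following example is in the spirit of the lower bounds of Kannan et al. (2018).

**Proposition 1.** *Let $d=K=2$, $\mu_{t,1}=0$, $\mu_{t,2}=(1,0)$ and $\theta\sim N((-1,0),I)$. For every sufficiently small $\sigma$ there is a horizon $T$ with*
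$$R_T(\mathrm{BayesGreedy})-R_T^*\ge\frac{1}{C\sigma^2}.$$

## 6 Conclusion

We determined the optimal Bayesian regret of smoothed linear contextual bandits up to an additive constant, and showed that greedy attains it. The constant is polynomial in $1/\sigma$, as it must be, but we have not identified the best exponent. The comparison with all algorithms uses Gaussian reward noise and contexts that do not react to the learner. We make no such claim for adaptive adversaries or for models with a separate parameter per arm.

## A Properties of Smoothed Contexts

This appendix concerns a single round, so we drop $t$. We prove each bound for a fixed matrix $M$. The bounds are uniform in $M$ and survive averaging over it. Let $\varphi$, $F$ and $Q=1-F$ be the standard normal density, distribution function and tail. Facts 1–3 are collected in Appendix E.

**Lemma 1.** *Let $\lambda=\sigma^2/(12(\ell+1)^2)$.*

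*(a) For any convex $f$, the vector $x$ that maximizes $f(x_a)$ satisfies $\mathbb E\,xx^\top\succeq\lambda I$.*

*(b) For $u\ne0$, let $\mathrm{gap}(u)$ be the difference between the two largest values of $u^\top x_a$. Then $\Pr[\mathrm{gap}(u)\le z]\le(\ell+1)z/(\sigma|u|)$.*

*Proof.* (a) Fix a unit vector $v$ and an arm $a$, and let $Z_a=v^\top g_a$. Condition on the other arms and on the component of $g_a$ orthogonal to $v$. The values of $Z_a$ for which $a$ is *not* selected form a strict or non-strict sublevel set of a convex function, hence an interval $J$.

If $s\notin J$, then one of $[s,\infty)$ and $(-\infty,s]$ is disjoint from $J$. Applying Fact 1 to $s$ or to $-s$ gives
$$\varphi(s)\le\ell\,\Pr[Z_a\notin J]+1/K\qquad\text{for all }s\notin J. \tag{1}$$
For a Borel set $A\subset\mathbb R$, it follows that
$$\Pr[a\text{ is selected},\ v^\top x_a\in A]\le\frac{\mathrm{Leb}(A)}\sigma\Big(\ell\Pr[a\text{ is selected}]+\frac1K\Big).$$
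Summing over $a$ shows that $v^\top x$ has density at most $(\ell+1)/\sigma$. A variable with density at most $b$ has second moment at least $1/(12b^2)$.

(b) Take $f(x)=u^\top x$ and $v=u/|u|$. Arm $a$ wins by at most $z$ only if $Z_a$ lies outside $J$ and in an interval of length $z/(\sigma|u|)$. Apply (1) and sum over $a$. ∎

Since $\lambda\le1$, part (a) gives
$$S_t(u)\succeq\lambda tI\qquad\text{for all }u\text{ and }t. \tag{2}$$

**Lemma 2.** *The function $\Phi$ is $C^3$ away from $0$, with $|\nabla^2\Phi(u)|\lesssim|u|^{-1}$ and $|\nabla^3\Phi(u)|\lesssim|u|^{-2}$.*

*Proof.* For $y\in\mathbb R^K$ let $\Psi(y)=\mathbb E\max_a(y_a+Z_a)$, with independent standard normal $Z_a$. This function is smooth, and
$$\Phi(u)=\sigma|u|\,\Psi\big(Mu/(\sigma|u|)\big). \tag{3}$$
We bound the derivatives of $\Psi$ in the maximum norm. First, $|\Psi(y)|\le|y|_\infty+C\ell$. Also $p_a:=\partial_a\Psi(y)$ is the probability that $a$ attains the maximum, so $|D\Psi[v]|\le|v|_\infty$.

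*Second derivative.* With $\tau_a=\max_{b\ne a}(y_b+Z_b)-y_a$ we have $p_a=\mathbb EQ(\tau_a)$. By Fact 1,
$$0<\nu_a:=\partial_a^2\Psi(y)=\mathbb E\varphi(\tau_a)\le\ell p_a+\sigma^2/K. \tag{4}$$
The Hessian of $\Psi$ has nonpositive off-diagonal entries and zero row sums. Therefore
$$0\le D^2\Psi[v,v]\le2\sum_a\nu_av_a^2\le2(\ell+1)|v|_\infty^2 . \tag{5}$$

*Third derivative.* Write $p_a=\int q_a(s)\,ds$, where
$$q_a(s)=\varphi(s-y_a)\prod_{b\ne a}F(s-y_b)$$
is the joint density of the maximizer and the maximum. Put $h=\varphi/F$ and $n=-\log F$, so that $n\ge Q$ and $h'(w)=-h(w)(w+h(w))$. We claim that
$$h\le C(\ell n+1/K),\qquad |h'|\le C(\ell^2n+\ell/K). \tag{6}$$
For $w\le0$ this follows from $h(w)\le1+|w|$ and $n(w)\ge\log2+w^2/2$. For $w>0$ we have $h\le2\varphi$, so Fact 1 gives the first bound. For the second, $|h'(w)|\le2(1+w)\varphi(w)$. This is at most $2\ell^2Q(w)$ if $w\le\ell-1$. Otherwise it is at most $2\ell/K$, because $(1+w)\varphi(w)$ decreases on $[1,\infty)$.

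Let $N(s)=\sum_b n(s-y_b)$, and differentiate in $y$ along $v$ with $|v|_\infty\le1$. By (6),
$$|D\log q_a[v]|\le|s-y_a|+C(\ell N(s)+1),\qquad |D^2\log q_a[v,v]|\le C\ell^2(N(s)+1).$$
Since $e^{-N}$ is the distribution function of the maximum, $N(s)$ is a standard exponential variable under the joint density $q_a(s)$. Under that density $s-y_a$ is the noise of the maximizer, whose second moment is at most $C\ell^2$ by Fact 2. Using $D^2q_a=q_a\big((D\log q_a)^2+D^2\log q_a\big)$, we get
$$|D^3\Psi[v,v,v]|\le\sum_a\int|D^2q_a[v,v]|\,ds\le C\ell^2 .$$

Polarization extends these bounds to mixed derivatives. On the unit sphere, the map $u\mapsto Mu/(\sigma|u|)$ and its first three derivatives are bounded by $C/\sigma$, as maps from the Euclidean norm to the maximum norm. The chain rule in (3) proves the lemma for $|u|=1$, and homogeneity gives the rest. ∎

Together with (2), Lemma 2 yields
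$$0\le\gamma_t\lesssim1/t,\qquad L_t\lesssim\log(2t). \tag{7}$$

Let $z(u)=\mathbb E\,x(u)$. The cost of acting on $u$ when the parameter is $w$ is
$$\mathcal B(u,w)=\Phi(w)-w^\top z(u)\ \ge0 .$$

**Lemma 3.** *Let $\theta\ne0$ and $e=u-\theta$. Let $\mathcal B$ stand for either $\mathcal B(u,\theta)$ or $\mathcal B(\theta,u)$. Then*
$$\mathcal B\lesssim\frac{|e|^2}{|\theta|},\qquad \Big|\mathcal B-\tfrac12e^\top H(\theta)e\Big|\lesssim\frac{|e|^{9/4}}{|\theta|^{5/4}} .$$

*Proof.* Since $\mathcal B(u,u)=0$, the vector $z(u)$ is a subgradient of $\Phi$ at $u$, and
$$\mathcal B(u,w)=\Phi(w)-\Phi(u)-z(u)^\top(w-u).$$
If $|e|\le|\theta|/2$, the segment from $\theta$ to $u$ stays at distance at least $|\theta|/2$ from $0$. Taylor's theorem and Lemma 2 give $|\mathcal B-\frac12e^\top H(\theta)e|\lesssim|e|^3/|\theta|^2$, which implies both claims.

If $|e|>|\theta|/2$, then
$$\mathcal B(u,\theta)+\mathcal B(\theta,u)=e^\top(z(u)-z(\theta))\lesssim|e|\lesssim|e|^2/|\theta|.$$
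The quadratic term obeys the same bound, and in this case $|e|^2/|\theta|\lesssim|e|^{9/4}/|\theta|^{5/4}$. ∎

## B Theoretical Analysis of Greedy, Thompson Sampling and LinUCB

Assumptions 1 and 2 are in force. The symbol $u_t$ denotes either $\hat\theta_t$ or $m_t$. Statements involving $m_t$, BayesGreedy or TS also use Assumption 3. Put
$$e_t=u_t-\theta,\qquad \xi_t=\sum_{s<t}\eta_sx_s,\qquad X_t=\max_a|x_{t,a}|.$$

**Lemma 4.** *For every algorithm, $V_te_t=\xi_t+\rho_t$, where $\|\xi_t\|_{16}\lesssim\sqrt t$ and $\|\rho_t\|_{16}\le3B$.*

*Proof.* The bound on $\xi_t$ follows from Facts 2 and 3. Let $b_t=\sum_{s<t}r_sx_s=(V_t-I)\theta+\xi_t$. For ridge regression $V_t\hat\theta_t=b_t$, so $\rho_t=-\theta$.

The posterior density is proportional to $p\Lambda$, where
$$\Lambda(w)=\exp\Big(-\tfrac12\sum_{s<t}(r_s-w^\top x_s)^2\Big).$$
For a fixed history, $\Lambda$ and its gradient are bounded. Thus $p\Lambda$ and its gradient are integrable, and $\int\nabla(p\Lambda)=0$. This identity says
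$$\mathbb E[\nabla\log p(\theta)\mid\mathcal F_t]+b_t-(V_t-I)m_t=0 .$$
Hence for the posterior mean $\rho_t=-\theta+\mathbb E[\theta+\nabla\log p(\theta)\mid\mathcal F_t]$. Jensen's inequality gives the bound. ∎

**Lemma 5.** *For every index policy, $\|V_t^{-1}\|_{48}\lesssim1/t$ and $\|e_t\|_{12}\lesssim t^{-1/2}$. The four policies of Section 3.3 satisfy $R_T\lesssim(1+\beta)^2\log^2(2T)$, where $\beta=0$ except for LinUCB.*

*Proof.* By Lemma 1(a), $\mathbb E[x_sx_s^\top\mid\mathcal F_s]\succeq\lambda I$. So $V_t\succeq\lambda tI+A_t$ for a martingale $A_t$, and $\|A_t\|_{96}\lesssim\sqrt t$ by Facts 2 and 3. Markov's inequality gives
$$\Pr[\lambda_{\min}(V_t)<\lambda t/2]\lesssim t^{-48}.$$
Since $V_t\succeq I$ always, the first bound follows. Lemma 4 and Hölder's inequality, with $\frac1{12}=\frac1{48}+\frac1{16}$, give the second.

Each of the four policies satisfies $|f_t(x)-\theta^\top x|\le w_t|x|$ for all $x$, with the following choices.

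- For greedy, $w_t=|e_t|$.
- For LinUCB, $w_t=|\hat\theta_t-\theta|+\beta|V_t^{-1}|^{1/2}$.
- For TS, $w_t=|\tilde\theta_t-m_t|+|m_t-\theta|$. The two terms have the same law.

In every case $\|w_t\|_6\lesssim(1+\beta)t^{-1/2}$, and $(w_t,\theta)$ is independent of the contexts of round $t$. The regret in that round is at most $2w_tX_t\,\mathbf 1\{\mathrm{gap}_t(\theta)\le2w_tX_t\}$.

By Fact 2, there is a level $\bar x\lesssim\sqrt{\log(2t)}$ with $\Pr[X_t>\bar x]\le t^{-2}$. Then $\mathbb E[X_t\mathbf 1\{X_t>\bar x\}]\lesssim1/t$. Splitting at this level and using Lemma 1(b),
$$\Delta_t\lesssim\log(2t)\,\mathbb E\frac{w_t^2}{|\theta|}+\frac{\mathbb Ew_t}t\lesssim\frac{(1+\beta)^2\log(2t)}t .$$
The last step uses $\mathbb E[w_t^2/|\theta|]\le\|w_t\|_6^2\,\||\theta|^{-1}\|_{3/2}$. Sum over $t$. ∎

The next two lemmas apply to arbitrary algorithms. With $R_0=0$, define
$$\delta_t=\Big(\frac{1+R_{t-1}(\pi)}t\Big)^{1/16}\ \ge\ t^{-1/16}.$$

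**Lemma 6.** *For every algorithm, $\|V_t-S_t(\theta)\|_6\lesssim t\,\delta_t$.*

*Proof.* Let $x_s^*=x_s(\theta)$. On the event $x_s\ne x_s^*$, the regret of round $s$ is at least $\mathrm{gap}_s(\theta)$. For every $z>0$, Lemma 1(b) and Markov's inequality give
$$\Pr[x_s\ne x_s^*]\le(\ell+1)Bz/\sigma+\Delta_s/z .$$
Optimizing over $z$ yields $\Pr[x_s\ne x_s^*]\lesssim\Delta_s^{1/2}$. Now write
$$V_t-S_t(\theta)=\sum_{s<t}\big(x_s^*x_s^{*\top}-\Sigma_s(\theta)\big)+\sum_{s<t}\big(x_sx_s^\top-x_s^*x_s^{*\top}\big).$$
Given $\theta$, the terms of the first sum are independent and centered. Its $L^6$ norm is therefore $\lesssim\sqrt t\le t\delta_t$.

The $s$-th term of the second sum has $L^6$ norm at most
$$2\|X_s^2\|_{24}\Pr[x_s\ne x_s^*]^{1/8}\lesssim\Delta_s^{1/16}.$$
By concavity, $\sum_{s<t}\Delta_s^{1/16}\le t(R_{t-1}/t)^{1/16}\le t\delta_t$. ∎

**Lemma 7.** *Let $\mathcal B$ be either $\mathcal B_t(u_t,\theta)$ or $\mathcal B_t(\theta,u_t)$.*

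*(a) For every algorithm, $\gamma_t-\mathbb E\mathcal B\lesssim\delta_t/t$.*

*(b) For every index policy, $|\mathbb E\mathcal B-\gamma_t|\lesssim\delta_t/t$.*

*Proof.* Drop the subscript $t$, and write $S=S_t(\theta)$ and $H=H_t(\theta)$. Recall that $|H|\lesssim|\theta|^{-1}$. In each use of Hölder's inequality below, the power of $|\theta|^{-1}$ is controlled by $\||\theta|^{-1}\|_{3/2}\le B$.

*Step 1: the linearized error.* Let $\tilde e=S^{-1}\xi$ and $G=\frac12\tilde e^\top H\tilde e$. Given $\theta$, the process $\xi$ is a martingale and $\mathbb E[\xi\xi^\top\mid\theta]=\mathbb E[V-I\mid\theta]$. By (2) and Lemma 6,
$$|\mathbb EG-\gamma|=\tfrac12\big|\mathbb E\operatorname{tr}\big(S^{-1}HS^{-1}(V-S-I)\big)\big|\lesssim\frac{\|V-S\|_3+1}{t^2}\lesssim\frac\delta t . \tag{8}$$

*Step 2: the good event.* Let $\mathcal E=\{|V-S|\le\lambda t/2\}$. Lemma 6 and Markov's inequality give $\Pr[\mathcal E^c]^{1/6}\lesssim\delta$. Put $W=(|\xi|+|\rho|)/t$. Then $\|W\|_{16}\lesssim t^{-1/2}$ by Lemma 4, and $|\tilde e|\lesssim W$ by (2).

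On $\mathcal E$ we have $V\succeq\lambda tI/2$. Since $e-\tilde e=V^{-1}\rho+V^{-1}(S-V)\tilde e$, on this event
$$|e|\lesssim W,\qquad |e-\tilde e|\lesssim\frac{|\rho|+W|V-S|}t .$$
Lemma 3 and Hölder's inequality with exponents $6$ and $6/5$ give
$$\mathbb E\Big[\big|\mathcal B-\tfrac12e^\top He\big|\mathbf 1_{\mathcal E}\Big]\lesssim\mathbb E\frac{W^{9/4}}{|\theta|^{5/4}}\lesssim\|W\|_{27/2}^{9/4}\lesssim t^{-9/8}\le\frac\delta t . \tag{9}$$
Next, $|e^\top He-\tilde e^\top H\tilde e|\le|H|(|e|+|\tilde e|)|e-\tilde e|$, so
$$\mathbb E\Big[\big|\tfrac12e^\top He-G\big|\mathbf 1_{\mathcal E}\Big]\lesssim\frac{\|W\|_6\|\rho\|_6+\|W\|_{12}^2\|V-S\|_6}t\lesssim\frac\delta t . \tag{10}$$

*Step 3: the bad event.* Hölder's inequality with exponents $6$, $3/2$ and $6$ gives
$$\mathbb E[G\,\mathbf 1_{\mathcal E^c}]\lesssim\|W\|_{12}^2\Pr[\mathcal E^c]^{1/6}\lesssim\delta/t . \tag{11}$$
Combining (8)–(11) yields $|\mathbb E[\mathcal B\mathbf 1_{\mathcal E}]-\gamma|\lesssim\delta/t$. Since $\mathcal B\ge0$, this proves (a).

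For an index policy, Lemmas 3 and 5 also give
$$\mathbb E[\mathcal B\mathbf 1_{\mathcal E^c}]\lesssim\|e\|_{12}^2\Pr[\mathcal E^c]^{1/6}\lesssim\delta/t,$$
which proves (b). ∎

**Proof of Theorem 1.** The contexts of round $t$ are independent of $(\theta,\mathcal F_t)$. So greedy with estimator $u_t$ has $\Delta_t=\mathbb E\mathcal B_t(u_t,\theta)$. Lemma 5 gives $\delta_t\lesssim t^{-1/16}\log^{1/8}(2t)$. By Lemma 7(b),
$$|R_T-L_T|\lesssim\sum_{t\ge1}t^{-17/16}\log^{1/8}(2t)\lesssim1 .\qquad∎$$

**Proof of Theorem 3.** The bound for LinUCB is part of Lemma 5. Under TS, $\theta$ and $\tilde\theta_t$ are independent and identically distributed given $\mathcal F_t$. Hence
$$\mathbb E[\theta^\top z_t(\tilde\theta_t)]=\mathbb E[m_t^\top z_t(\tilde\theta_t)]=\mathbb E[m_t^\top z_t(\theta)].$$
Also $\mathbb E[\theta^\top z_t(m_t)]=\mathbb E\Phi_t(m_t)$. Therefore
$$\Delta_t=\mathbb E\big[\Phi_t(\theta)-m_t^\top z_t(\theta)\big]=\mathbb E\mathcal B_t(m_t,\theta)+\mathbb E\mathcal B_t(\theta,m_t).$$
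Apply Lemma 7(b) to both terms, and sum as in the proof of Theorem 1. ∎

## C Theoretical Analysis of Arbitrary Algorithms

**Proof of Theorem 2.** The contexts and the fresh random bits of round $t$ are independent of $(\theta,\mathcal F_t)$, so $\mathbb E[\theta^\top x_t]=\mathbb E[m_t^\top x_t]$. With $D_0=0$, this gives
$$\Delta_t=\mathbb E\mathcal B_t(m_t,\theta)+(D_t-D_{t-1}).$$
Let $Y_t=R_t-L_t$ and $Y_0=0$. By Lemma 7(a), for some $\kappa_0\lesssim1$,
$$Y_t-Y_{t-1}\ge(D_t-D_{t-1})-\kappa_0\delta_t/t . \tag{12}$$

Let $y=\max_{0\le t\le T}Y_t\ge0$, attained at $t_0$. By (7), $1+R_{t-1}\lesssim(1+y)\log(2t)$ for all $t\le T$. So there is $\kappa_1\lesssim1$ with
$$\sum_{t\le T}\kappa_0\delta_t/t\le\kappa_1(1+y)^{1/16}.$$
Sum (12) over $t_0<t\le T$, using that $D_t$ is nondecreasing. For some $\kappa_2\lesssim1$,
$$Y_T\ge y-\kappa_1(1+y)^{1/16}\ge y/2-\kappa_2 . \tag{13}$$
Summing (12) over all $t\le T$ instead gives
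$$Y_T\ge D_T-\kappa_1(1+y)^{1/16}. \tag{14}$$

If $Y_T\ge D_T$, the first claim holds. Otherwise (13) gives $y\le2D_T+2\kappa_2$, and the claim follows from (14).

Finally, $\sup_{D\ge0}\big(\kappa(1+D)^{1/16}-D\big)\lesssim1$, so $R_T^*\ge L_T-O(1)$. Theorem 1 gives the remaining statements. ∎

## D Analysis of the Benchmark and the Example

**Lemma 8.** *For $u\ne0$,*
$$H_t(u)\preceq\frac{C\ell^5}{\sigma|u|}\,\Sigma_t(u),\qquad \operatorname{tr}H_t(u)\ge\frac{c_1}{|u|},$$
*where $c_1>0$ depends only on $K$ and $\sigma$.*

*Proof.* It suffices to treat a fixed $M$ and $|u|=1$. Let $y=Mu/\sigma$ and $Z_a=u^\top g_a$, and let $a^*$ maximize $y_a+Z_a$. Write a unit vector as $v=v_\perp+\alpha u$ with $v_\perp\perp u$.

The vector $\omega=(v_\perp^\top x_a)_a$ is independent of $Z$, so $\Phi(u+sv_\perp)=\sigma\,\mathbb E\Psi(y+s\omega/\sigma)$. Homogeneity gives $H(u)u=0$. Differentiating twice in $s$, with $\nu_a$ as in (4),
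$$v^\top H(u)v=\sigma^{-1}D^2\Psi(y)[Mv_\perp,Mv_\perp]+\sigma|v_\perp|^2\sum_a\nu_a . \tag{15}$$
The function $\sum_a\nu_a$ is continuous and positive on the compact set $|y|_\infty\le1/\sigma$. Taking $v\perp u$ proves the trace bound.

For the upper bound, let $w_a=v^\top\mu_a+\alpha\sigma(\max_by_b-y_a)$. Then $|w_a|\le3$, and $w$ differs from $Mv_\perp$ by a constant vector. By (4) and (5),
$$D^2\Psi(y)[Mv_\perp,Mv_\perp]=D^2\Psi(y)[w,w]\le2\ell\,\mathbb Ew_{a^*}^2+18\sigma^2 .$$
Since $\max_by_b-y_{a^*}\le2\max_b|Z_b|$,
$$|w_{a^*}-v^\top x_{a^*}|\le\sigma\max_b|v^\top g_b|+2\sigma\max_b|Z_b| .$$
Fact 2 then gives $\mathbb Ew_{a^*}^2\le2v^\top\Sigma(u)v+C\sigma^2\ell^2$. Substituting into (15) and using $\sum_a\nu_a\le\ell+1$,
$$v^\top H(u)v\le C\sigma^{-1}\big(\ell\,v^\top\Sigma(u)v+\sigma^2\ell^3\big).$$
Lemma 1(a) gives $\sigma^2\le C\ell^2\,v^\top\Sigma(u)v$, which completes the proof. ∎

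**Proof of Theorem 4.** All matrices are evaluated at $\theta$. We have $|S_t|\lesssim t$ and $\mathbb E|\theta|^{-1}\ge1/B$. The trace bound of Lemma 8 therefore gives $\gamma_t\ge c_0/t$, which proves the lower bound.

Concavity of $\log\det$ gives
$$\operatorname{tr}(\Sigma_tS_{t+1}^{-1})\le\log\det S_{t+1}-\log\det S_t.$$
By (2), $S_t^{-1}-S_{t+1}^{-1}=S_t^{-1}\Sigma_tS_{t+1}^{-1}$ has norm $\lesssim t^{-2}$. Hence, uniformly in $\theta$,
$$\sum_{t\le T}\operatorname{tr}(\Sigma_tS_t^{-1})\le\log\det S_{T+1}+O(1)\le d\log T+O(1).$$
The first bound of Lemma 8 now gives the upper bound.

If the $M_t$ are identically distributed, then $S_t=t\Sigma_1+(I-\Sigma_1)$. By (2) and $\Sigma_1\succeq\lambda I$, we get $|S_t^{-1}-(t\Sigma_1)^{-1}|\lesssim t^{-2}$. Thus $|\gamma_t-c^*/t|\lesssim t^{-2}$, and summing proves the last claim. ∎

**Proof of Proposition 1.** Let $T=\lfloor\varepsilon/\sigma^2\rfloor$ for a small absolute constant $\varepsilon>0$. Let $\pi_0$ always select arm 1. Its expected reward is $0$.

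Under $\pi_0$ the posterior covariance is $V_t^{-1}$, so
$$\mathbb E|m_T-m_1|^2=\mathbb E\operatorname{tr}(I-V_T^{-1})\le\mathbb E\operatorname{tr}(V_T-I)\le2\varepsilon .$$
By Doob's inequality, $\max_{t\le T}|m_t-m_1|\le1/2$ with probability at least $1-8\varepsilon$. For small $\sigma$, we also have $\sigma\max_{t\le T}|g_{t,2}-g_{t,1}|<1/3$ with probability at least $1-\varepsilon$.

On both events, $m_t^\top(x_{t,2}-x_{t,1})<0$ for all $t\le T$. BayesGreedy, run on the same randomness, then coincides with $\pi_0$. By Cauchy–Schwarz, its expected total reward is at most $C\sqrt\varepsilon\,T$.

Now consider the algorithm that selects arm 2 in the first round. Afterwards it always selects arm 2 if $r_1>1$, and arm 1 otherwise. Its expected reward is $-1+(T-1)\,\mathbb E[\theta_1\mathbf 1\{r_1>1\}]$.

As $\sigma\to0$, $r_1$ tends to $r=\theta_1+\eta_1$, and $\mathbb E[\theta_1\mid r]=(r-1)/2$. So $\mathbb E[\theta_1\mathbf 1\{r_1>1\}]$ tends to $\frac12\mathbb E(r-1)_+>0$. For $\varepsilon$ small enough, the difference in rewards is at least $T/C$. ∎

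## E Technical Inequalities

**Fact 1 (Gaussian tails).** For all real $s$,
$$\varphi(s)\le(1+s_+)Q(s),\qquad \varphi(s)\le\ell\,Q(s)+\sigma^2/K .$$
For $s\ge0$, the first bound follows from $Q(s)/\varphi(s)\ge2/(s+\sqrt{s^2+4})$ (Birnbaum, 1942). For $s<0$ it holds because $\varphi(s)<1/2<Q(s)$. The second follows from the first if $s\le\ell-1$. Otherwise $\varphi(s)\le e^{-(\ell-1)^2/2}=\sigma^2/K$.

**Fact 2 (Gaussian maxima).** For $K$ standard normal variables, $\mathbb E\max_aZ_a^2\le C\ell^2$. Also, for $s\ge0$,
$$\Pr\big[X_t>\sqrt d+\ell+s\big]\le e^{-s^2/2},$$
and so $\|X_t\|_q\lesssim1$ for each fixed $q$. Both follow by a union bound from $\Pr[|g|>\sqrt k+s]\le e^{-s^2/2}$ for $g\sim N(0,I_k)$.

**Fact 3 (Burkholder, 1973).** For real martingale differences $Y_1,\dots,Y_t$ and $q\ge2$,
$$\Big\|\sum_{s\le t}Y_s\Big\|_q\le C_q\sqrt t\,\max_s\|Y_s\|_q,$$
where $C_q$ depends only on $q$. We apply this entrywise to vectors and matrices, at the cost of a factor polynomial in $d$.
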